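# How Long Does One Rollout Last? The Exact Sample Cost of Update Order in Agent-by-agent Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential multi-agent methods such as A2PO update many agents from one rollout and aim to improve the return at every update. We determine how far this can go in tabular episodic games with $n$ agents, horizon $H$, at most $n$ states, and at most $n$ actions per agent. Each update must keep policy ratios in $[1-\epsilon,1+\epsilon]$ for a fixed $\epsilon$, must not lower the return, and must be nearly optimal within that range. Suppose the rollout has $N$ episodes, with $H\log n\ll\log N\ll n$. In the worst case, cyclic and greedy agent selection support $(1+o(1))\log N/\kappa$ updates, where $\kappa\approx\epsilon^2/2$ is explicit. The semi-greedy rule of A2PO supports twice as many. A uniformly random order supports $(1+o(1))\sqrt{2n\log N}/\epsilon$ updates, and no rule supports more. The lower bounds apply to every off-policy correction. The matching upper bounds use a new correction that also considers update orders which were not drawn. It may take exponential time, but for fixed $H$ and $\beta>0$ a polynomial-time variant supports $n^{1/2-\beta}$ random updates.

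## 1 Introduction

Updating agents one at a time lets each agent respond to the changes made before it. The simplest implementation collects new data after every update (Bertsekas, 2021). Agent-by-agent Policy Optimization (A2PO; Wang et al., 2023) instead collects one rollout per stage and corrects for the preceding agents off-policy. It alternates between random and greedy choices of the next agent, and its authors leave the theory of such rules open.

The guarantee of A2PO for a single agent is useful only if the corrected objective can be estimated accurately. As more agents move, the rollout says less about the current joint policy. This raises two questions: how many agents can one rollout serve under the best possible correction, and does the answer depend on their order?

We answer both with one formula. Suppose $g$ agents are picked greedily or from a fixed list, and $u$ are picked uniformly at random. Define

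$$
\Lambda=g\,\kappa+\frac{\epsilon^2u^2}{2n},\qquad 
\kappa=\kappa(\epsilon)=\frac{(1+\epsilon)\log(1+\epsilon)+(1-\epsilon)\log(1-\epsilon)}2 .
\tag{1}
$$

Our contributions, for the tabular model and the near-optimal monotonic updates of Sec. 3.1, are as follows.

1. **Lower bound.** Every algorithm needs $e^{(1-o(1))\Lambda}$ episodes as $\Lambda\to\infty$, already in one-step games. Updating all $n$ agents needs $e^{(1-o(1))n\kappa}$ episodes under every selection rule.
2. **Matching upper bound.** If $\Lambda\gg H\log n$, and either $g+u=o(n)$ or $u=0$, then $e^{(1+o(1))\Lambda}$ episodes suffice. We assume neither state coverage nor any factorization of rewards or transitions.
3. **Agent update order.** In this range a uniformly random order is asymptotically optimal, including the leading constant. Its sample exponent for $m$ updates is smaller than that of semi-greedy selection by a factor of order $n/m$.

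## 2 Related Works

HAPPO (Kuba et al., 2022), A2PO and B2MAPO (Zhang et al., 2024) bound the gap between the return and a surrogate defined by exact expectations. Xie et al. (2026) obtain an $O(n^2)$ penalty for stale rollouts and reduce it to $O(n)$ by resampling. Closest to our question, Le and Ta (2026) give a game in which the second moment of the preceding agents' importance ratio grows exponentially. They also observe such growth under a random order.

These works analyze particular surrogates and estimators, whereas our threshold is over all algorithms. It shows that a cost of $e^{\Theta(m)}$ is unavoidable for greedy orders and avoidable for random ones when $m=o(n)$.

Chatterjee and Diaconis (2018) show that importance sampling typically needs about $e^{\mathrm{KL}}$ samples. This anticipates the term $g\kappa$ in Eq. (1). The second term is the main new phenomenon: the KL divergence after $u$ random updates can still be $u\kappa$, yet far fewer samples suffice. Random orders are known to help in asynchronous coordinate descent (Cheung et al., 2018) and parallel sampling (Anari et al., 2024), where the algorithm can keep making queries.

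We borrow several tools.

- The lower bound is a Le Cam two-point argument that hides a change away from the samples, in the spirit of Balkanski et al. (2017).
- Lemma 1 uses the classical tensorization of hypercontractive inequalities (Bonami, 1970). Its setting resembles $p$-tampering (Austrin et al., 2014). Bounding the overlap of two independent targets in Lemma 2 is the standard second-moment method.
- Keeping the base policy where data are scarce follows Laroche et al. (2019).
- Truncating a policy ratio by degree appears in Tang et al. (2020) and Liu and Xiong (2026). What we add is its analysis under a random order.

## 3 Limits of the Single Rollout Scheme

### 3.1 Problem Formulation

A cooperative game has $n$ agents and states in layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. There are at most $n$ states in total and at most $n$ actions per agent. Rewards are nonnegative and sum to at most $1$ along every sequence of states and actions. Rewards and transitions are otherwise arbitrary and unknown. We write $\mathcal J$ for the expected return.

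The base policy $\boldsymbol\pi=\pi^1\times\dots\times\pi^n$ is known. Fix $\epsilon\in(0,1)$. A policy $\mu$ of agent $i$ is *clipped* if

$$|\mu(b|s)-\pi^i(b|s)|\le\epsilon\,\pi^i(b|s)\quad\text{for all }s,b.$$

This treats the clipping range of PPO as a hard constraint.

An algorithm receives $N$ independent episodes of $\boldsymbol\pi$. It then picks $m$ distinct agents in turn and gives each a clipped policy. Let $\hat{\boldsymbol\pi}^j$ be the joint policy after $j$ updates.

**Definition (Sound update).** Update $j$ is *sound* if $\mathcal J(\hat{\boldsymbol\pi}^j)\ge\mathcal J(\hat{\boldsymbol\pi}^{j-1})$ and no clipped policy for the same agent would give a return above $\mathcal J(\hat{\boldsymbol\pi}^j)+n^{-2}$.

Some progress requirement is necessary, since doing nothing is monotonic.

A *schedule* assigns one of three types to each of the $m$ positions.

- A **random** pick is uniform among the remaining agents, independently of the data.
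- A **cyclic** pick takes the remaining agent of smallest index.
- A **greedy** pick must take an agent whose score is within $n^{-2}$ of the largest remaining score.

The score of agent $i$ is $\sum_h\mathbb E|A(s_h,a_h^i)|$ under the current joint policy, where $A(s,a^i)$ is the advantage with the other agents' actions averaged out. This is our formalization of the score used by A2PO. Its semi-greedy schedule alternates random and greedy picks.

We call cyclic and greedy picks *directed*. A schedule with $g$ directed and $u$ random picks has the cost $\Lambda$ of Eq. (1). An algorithm *succeeds* if it follows the schedule and all its updates are sound.

### 3.2 Lower Bound for Every Off-policy Correction

**Theorem 1 (Single Rollout Lower Bound).** *For every $\delta\in(0,1)$ there is $C=C(\epsilon,\delta)$ such that the following holds. If a schedule has $\Lambda\ge C$ and $\log N\le(1-\delta)\Lambda$, then every algorithm succeeds with probability at most $0.51$ in some one-step game with two actions per agent.*

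*If the algorithm may pick agents by any rule, the same statement holds with $\Lambda$ replaced by $\epsilon^2m^2/(2n)$. When $m=n$, it holds with $\Lambda$ replaced by $n\kappa$.*

The proof is in Appx. A.3. It also covers rollouts collected by any other policy fixed in advance.

**Remark.** The failure is large. The proof gives two games that the rollout almost never distinguishes. Updates that are sound in the first reduce the return in the second from at least $0.48$ to at most $0.01$. This does not contradict the inequalities of Wang et al. (2023), which concern exact expectations. It limits what can be achieved with them from finite data.

### 3.3 Order-averaged Off-policy Correction

Fix a state. Let $\omega$ be the sequence of preceding agents, $\nu_\omega$ the resulting distribution of joint actions, and $w_\omega=\nu_\omega/\boldsymbol\pi$. Importance sampling uses only the realized $w_\omega$, whose second moment can be $(1+\epsilon^2)^m$ in any order.

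Averaged over a random order, however, moving $u$ agents by $\epsilon$ resembles moving all $n$ agents by $\epsilon u/n$. The latter change has KL divergence about $\epsilon^2u^2/(2n)$. The difficulty is that we need the value for the *realized* order, and the policy changes themselves depend on that order.

We therefore smooth over orders and then undo the smoothing. With $\omega'$ an independent copy of $\omega$, define

$$
\bar w=\mathbb E_\omega w_\omega,\qquad
G(\omega,\omega')=\mathbb E_{\boldsymbol\pi}\frac{w_\omega w_{\omega'}}{1+\bar w},\qquad
v_\omega=\mathbb E_{\omega'}\big[G(\omega,\omega')\,w_{\omega'}\big].
\tag{2}
$$

Suppose we observe pairs $(\boldsymbol a,Y)$ with $\boldsymbol a\sim\boldsymbol\pi$ and $Y\in[0,1]$. For a threshold $\tau$, let $\hat y_\omega$ be the sample mean of $Yv_\omega(\boldsymbol a)\mathbf 1\{v_\omega(\boldsymbol a)\le\tau\}$. Fit one function of the joint action to all orders at once:

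$$
\hat f\in\arg\min_{0\le\phi\le1}\ \mathbb E_\omega\big(\mathbb E_{\boldsymbol\pi}[v_\omega\phi]-\hat y_\omega\big)^2 .
\tag{3}
$$

Our estimate of the mean of $Y$ under the realized $\nu_\omega$ is $\mathbb E_{\nu_\omega}\hat f$.

**Theorem 2 (Single Rollout Upper Bound).** *For every $\delta\in(0,1)$ there is $C=C(\epsilon,\delta)$ such that the following holds for $n\ge C$. Suppose the schedule has $m\le n/C$ or $u=0$, and*

$$N\ge n^{CH}e^{(1+\delta)\Lambda}.$$

*Then Alg. 1 succeeds with probability at least $1-1/n$ in every game of Sec. 3.1.*

The proof is in Appx. A.4.

## 4 The Algorithm

Correcting every time step of an episode at once could multiply $\Lambda$ by $H$. We avoid this by leaving the policy at a state unchanged until a transition into it becomes noticeable. A state activated late may have few samples, but few agents will have changed their policies there.

Let $\Lambda(t,j)$ be the cost of positions $t+1,\dots,j$. Put $\zeta=n^{-10}$ and $M=n^{C_1}$ for a large constant $C_1$. The *local statistics* at a state $s$ are the following quantities under the current joint policy, for all agents $i$, actions $b$ and next states $s'$:

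$$
P(s'|s),\qquad P_i(b,s'|s)=\Pr(a^i=b,\ s'\mid s),\qquad R_i(b|s)=\mathbb E[r\,\mathbf 1\{a^i=b\}\mid s].
$$

For an agent $i$ not yet updated, they determine the value of switching to a clipped policy $\mu$:

$$
V^\mu(s)=\sum_b\frac{\mu(b|s)}{\pi^i(b|s)}\Big[R_i(b|s)+\sum_{s'}P_i(b,s'|s)V^\mu(s')\Big].
\tag{4}
$$

**Algorithm 1.** Split the rollout into batches $0,\dots,m-1$ of $\lfloor N/n\rfloor$ episodes each. Activate $s_1$ and set $t(s_1)=0$. For $j=0,\dots,m-1$:

1. Go through the layers in order. At each active state $s$, estimate the local statistics by Eq. (3), with $\omega$ the picks at positions $t(s)+1,\dots,j$. Use the first $\lceil Me^{(1+\delta)\Lambda(t(s),j)}\rceil$ visits to $s$ in batch $j$, and $\tau=\sqrt M e^{(1+\delta)\Lambda(t(s),j)}$. If there are too few visits, use zero estimates. Whenever $\hat P(s'|s)\ge2\zeta$ for an inactive $s'$, activate it and set $t(s')=j$.
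2. Estimate values by Eq. (4), assigning value $0$ to inactive states and capping values at $1$. Estimate scores from the same statistics (Appx. A.4).
3. Pick the next agent as the schedule prescribes, using the estimated scores.
4. Maximize its estimated return over clipped policies that equal its base policy at inactive states. Accept the maximizer if the estimated gain exceeds $n^{-2}/2$. Otherwise keep the base policy.

Ties are broken deterministically. The law of $(\omega,\nu_\omega)$ in step 1 is conditional on the first $t(s)$ picks and on batches $0,\dots,j-1$. It can be computed without new data, by replaying the algorithm on every possible continuation of those picks.

This enumeration may take exponential time. Somewhat below $\sqrt n$ updates it is unnecessary.

**Theorem 3 (Polynomial-time Correction).** *Fix $H$ and $\beta\in(0,1/2)$. For large $n$, a schedule of $m\le n^{1/2-\beta}$ random picks can be completed with success probability at least $1-1/n$, using polynomially many episodes and arithmetic operations.*

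The proof is in Appx. A.5. By Theorem 1, the semi-greedy schedule of length $n^{1/2-\beta}$ needs $\exp(\Omega(n^{1/2-\beta}))$ episodes.

## 5 Comparison of Agent Selection Rules

The *reach* of a rule is the largest $m$ for which some algorithm succeeds with probability at least $2/3$ in every game. A one-step game can be padded with reward-free steps, so Theorem 1 applies at every horizon. Solving $\Lambda=(1+o(1))\log N$ in Theorems 1 and 2 gives Tab. 1.

**Table 1.** Reach up to a factor $1+o(1)$, for fixed $\epsilon$ and $H\log n\ll\log N\ll n$.

| Selection rule | Reach |
|---|---|
| Cyclic or greedy | $\log N/\kappa$ |
| Semi-greedy (A2PO) | $2\log N/\kappa$ |
| Uniformly random | $\sqrt{2n\log N}/\epsilon$ |
| Best of all rules | $\sqrt{2n\log N}/\epsilon$ |

For a complete stage, no rule improves on the cyclic exponent. If $H\log n=o(n)$, the optimal sample size for $m=n$ is $e^{(1+o(1))n\kappa}$, by Theorem 1 and the case $u=0$ of Theorem 2.

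These results compare the data needed for sound updates. They do not say that a random order earns a higher return. They also concern large teams: for $n=27$ and $\epsilon=0.2$, as in the largest StarCraft task of Wang et al. (2023), $n\kappa$ is only about $0.54$.

## 6 Conclusion

In the tabular regime studied here, each directed pick adds $\kappa$ to the logarithm of the required sample size, while the $j$-th random pick adds about $\epsilon^2j/n$. No off-policy correction can improve either rate. Two questions remain open: the exact exponent for a random order when $m/n$ is a constant in $(0,1)$, and whether the optimal reach is attainable in time polynomial in $N$.

## A Proofs

### A.1 Notations

In the two lemmas we fix a state and write $\boldsymbol\pi$ for the base distribution of joint actions there. We write $\nu(f)$ for the expectation of $f$ under $\nu$, and discard actions of base probability zero. We use $\kappa\ge\epsilon^2/2$ throughout.

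A *segment* makes $g$ directed and $u$ random picks without replacement from a pool of $n'\le n$ agents, in a prescribed interleaving. Here a directed pick may be any function of the earlier picks. Let $\omega$ be the sequence of picks and $B$ the set of picked agents. The product distribution $\nu_\omega$ has base marginals outside $B$ and clipped marginals on $B$, which may depend arbitrarily on $\omega$.

The segment is *$p_0$-short* if either $u=0$, or $g+u\le p_0n$ and $n'\ge(1-p_0)n$.

Put $\ell=g+u$ if $u>0$, and $\ell=0$ otherwise. Generate the random picks by drawing a uniform permutation of the pool and always taking its first unpicked entry. This gives the correct law, since the relative order of the unpicked agents stays uniform. All random picks then lie in the set $U$ of the first $\ell$ entries. Thus **$U$ is a uniform $\ell$-subset of the pool and $|B\setminus U|\le g$.**

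For a short segment, $\ell^2-u^2\le2g\ell$ gives

$$
\frac{\epsilon^2\ell^2}{2n}\le\frac{\epsilon^2u^2}{2n}+2p_0\,g\kappa .
\tag{5}
$$

### A.2 Useful Lemmas

**Lemma 1 (Rare Events Stay Rare).** *For every $\delta\in(0,1)$ there is $q\ge2$ with the following property. For every $k\ge q$ there is $p_0>0$ such that every $p_0$-short segment and every $f$ with values in $[0,1]$ satisfy*

$$
\|\nu_\omega(f)\|_{L^k(\omega)}\le2\big(e^{(1+\delta)\Lambda}\,\boldsymbol\pi(f)\big)^{1/q}.
$$

*Proof.* Let $q'=q/(q-1)$ and

$$L_q=\Big(\tfrac12(1+\epsilon)^{q'}+\tfrac12(1-\epsilon)^{q'}\Big)^{1/q'}.$$

A clipped ratio $\mu/\pi^i$ has mean $1$ and lies in $[1-\epsilon,1+\epsilon]$. By convexity, its $L^{q'}(\pi^i)$ norm is at most $L_q$. Since $q/q'=1/(q'-1)$, we have $q\log L_q\to\kappa$ as $q\to\infty$.

Choose $q\ge2$ so that $q\log L_q<(1+\delta/2)\kappa$ and $q'<1+\delta/2$. Put $\theta=e^{-(1+\delta/2)\kappa/q}$, so that $\theta L_q<1$.

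*One agent.* For a function $\phi\ge0$ of agent $i$'s action, define

$$\Phi_1\phi=\max_{\mu\text{ clipped}}\mu(\phi),\qquad \Phi_0\phi=\max\{\pi^i(\phi),\ \theta\,\Phi_1\phi\}.$$

Hölder's inequality gives $\Phi_1\phi\le L_q\|\phi\|_q$. We claim that for $\eta\sim\mathrm{Bernoulli}(p)$,

$$
\|\Phi_\eta\phi\|_{L^k(\eta)}\le K_p\|\phi\|_q,\qquad \log K_p=(1+o(1))\frac{\epsilon^2p^2}{2(q-1)}\quad(p\to0),
\tag{6}
$$

uniformly in $\phi$ and $\pi^i$. For $p=0$ this holds with $K_0=1$.

If $\Phi_0\phi=\theta\Phi_1\phi$, the left side is at most $(\theta^k+p)^{1/k}L_q\|\phi\|_q$. This is at most $\|\phi\|_q$ for small $p$.

Otherwise normalize so that $\Phi_0\phi=\pi^i(\phi)=1$, and put $x=\pi^i(|\phi-1|)\in[0,2]$. Since $\mu(\phi)-1=\pi^i\big((\mu/\pi^i-1)(\phi-1)\big)\le\epsilon x$,

$$\log\|\Phi_\eta\phi\|_k\le\frac pk\big((1+\epsilon x)^k-1\big)\le p\epsilon x(1+x)^k.$$

Let $\chi(t)=(1-t)_+^q-1+qt$, which is convex on $t\ge0$. For $y\ge-1$ we have $(1+y)^q-1-qy\ge\chi(|y|)$. This is an equality for $y\le0$, and follows by comparing second derivatives for $y>0$. Jensen's inequality gives $\|\phi\|_q^q\ge1+\chi(x)$. Hence

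$$\log\|\Phi_\eta\phi\|_k-\log\|\phi\|_q\le p\epsilon x(1+x)^k-\tfrac1q\log(1+\chi(x)).$$

The subtracted term is at least a positive constant times $x^2$ on $[0,2]$. So the right side is positive only if $x=O(p)$. In that range it is at most

$$(1+o(1))p\epsilon x-(1-o(1))\frac{(q-1)x^2}2\le(1+o(1))\frac{\epsilon^2p^2}{2(q-1)}.$$

This proves Eq. (6).

*All agents.* Let $\eta_1,\dots,\eta_n$ be independent $\mathrm{Bernoulli}(p)$ variables with $p=\ell/n'$. Put $f_0=f$, and obtain $f_i$ by applying $\Phi_{\eta_i}$ to $f_{i-1}$ in the variable $a^i$. Eq. (6) and Minkowski's integral inequality, valid since $k\ge q$, give

$$
\|f_i\|_{L^k(\eta_{\le i})}\le K_p\big\|\,\|f_{i-1}\|_{L^q(a^i)}\big\|_{L^k(\eta_{<i})}\le K_p\big\|\,\|f_{i-1}\|_{L^k(\eta_{<i})}\big\|_{L^q(a^i)}.
$$

Take $L^q$ norms in the remaining actions and iterate. The function $F(\eta)=f_n$ then satisfies $\|F\|_k\le K_p^n\boldsymbol\pi(f)^{1/q}$.

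Both functionals are monotone, so comparing one coordinate at a time gives $\theta^g\nu_\omega(f)\le F(\mathbf 1_U)$. Also $F$ is increasing in $\eta$, because $\Phi_0\le\Phi_1$.

A binomial variable with integer mean has that mean as a median. So with probability at least $1/2$, at least $\ell$ pool agents have $\eta_i=1$. On that event, a random choice of $\ell$ of them is distributed as $U$. Therefore $\mathbb EF(\mathbf 1_U)^k\le2\,\mathbb EF(\eta)^k$, and

$$\|\nu_\omega(f)\|_k\le2\,\theta^{-g}K_p^n\,\boldsymbol\pi(f)^{1/q}.$$

Finally, as $p_0\to0$,

$$q\log(\theta^{-g}K_p^n)=(1+\delta/2)g\kappa+(1+o(1))\,q'\frac{\epsilon^2\ell^2}{2n}.$$

By Eq. (5), this is at most $(1+\delta)\Lambda$ for small $p_0$. ∎

**Lemma 2 (Accuracy of the Correction).** *For every $\delta\in(0,1)$ there are $c,p_0>0$ such that the following holds for every $p_0$-short segment and every $M\ge1$. Take at least $Me^{(1+\delta)\Lambda}$ i.i.d. pairs $(\boldsymbol a,Y)$, independent of $\omega$, with $\boldsymbol a\sim\boldsymbol\pi$, $Y\in[0,1]$ and $\mathbb E[Y|\boldsymbol a]=f(\boldsymbol a)$. Then Eq. (3), with $\tau=\sqrt Me^{(1+\delta)\Lambda}$, gives*

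$$\mathbb E\big(\nu_\omega(\hat f)-\nu_\omega(f)\big)^2\le5M^{-c}.$$

*Proof.* Take $q$ from Lemma 1 with $\delta/2$ in place of $\delta$. Put $k=24q/\delta$ and take the corresponding $p_0\le1/3$.

*Overlap of two orders.* Fix $\omega$, and let $B',U'$ belong to $\omega'$. Independence across agents gives

$$0\le G(\omega,\omega')\le\boldsymbol\pi(w_\omega w_{\omega'})\le(1+\epsilon^2)^{|B\cap B'|}\le(1+\epsilon^2)^{g+|B\cap U'|}.$$

For $x\ge0$,

$$\mathbb E(1+x)^{|B\cap U'|}=\sum_{I\subseteq B}x^{|I|}\Pr(I\subseteq U')\le(1+x\ell/n')^{|B|}\le e^{x\ell^2/n'}.$$

Using $(1+\epsilon^2)^2\le1+3\epsilon^2$ and Eq. (5), we obtain

$$\mathbb E_{\omega'}G^2\le\exp(2\epsilon^2g+3\epsilon^2\ell^2/n')\le e^{12\Lambda}.$$

Also $\mathbb E_{\omega'}G=\boldsymbol\pi\big(w_\omega\bar w/(1+\bar w)\big)\le1$. Interpolating between $L^1$ and $L^2$ yields $\|G(\omega,\cdot)\|_{k/(k-1)}\le e^{12\Lambda/k}$.

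*The smoothed value.* Let $Z=\{v_\omega>\tau\}$. Since $\boldsymbol\pi(v_\omega)\le1$, we have $\boldsymbol\pi(Z)\le1/\tau$. By Hölder's inequality and Lemma 1,

$$
\boldsymbol\pi(v_\omega\mathbf 1_Z)=\mathbb E_{\omega'}[G\,\nu_{\omega'}(Z)]\le2e^{12\Lambda/k}\big(e^{(1+\delta/2)\Lambda}/\tau\big)^{1/q}=2M^{-1/(2q)}.
$$

This bounds the bias of $\hat y_\omega$. Each summand of $\hat y_\omega$ has second moment at most $\tau$, so its variance is at most $M^{-1/2}$. Thus, for every $\omega$,

$$\mathbb E\big(\hat y_\omega-\boldsymbol\pi(v_\omega f)\big)^2\le5M^{-1/q}.\tag{7}$$

*Undoing the smoothing.* Let $\lambda=(1+\bar w)\boldsymbol\pi$, a measure of mass $2$. Define $T:L^2(\lambda)\to L^2(\omega)$ by $T\phi(\omega)=\nu_\omega(\phi)$. Its adjoint is $T^*\psi=\mathbb E_\omega[\psi(\omega)w_\omega]/(1+\bar w)$. So $TT^*$ has kernel $G$, and $TT^*T\phi(\omega)=\boldsymbol\pi(v_\omega\phi)$.

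Put $\Delta=\hat f-f$. Since $f$ is feasible in Eq. (3), we have $\|TT^*T\Delta\|\le2\|\hat y-TT^*Tf\|$. By Eq. (7), $\mathbb E\|TT^*T\Delta\|^2\le20M^{-1/q}$.

Hölder's inequality in an eigenbasis of $T^*T$ gives

$$\|T\Delta\|^2=\langle\Delta,T^*T\Delta\rangle\le\langle\Delta,(T^*T)^3\Delta\rangle^{1/3}\|\Delta\|^{4/3}=\|TT^*T\Delta\|^{2/3}\|\Delta\|^{4/3}.$$

Since $\|\Delta\|^2\le2$, Jensen's inequality gives $\mathbb E\|T\Delta\|^2\le(80M^{-1/q})^{1/3}$. Take $c=1/(3q)$. ∎

### A.3 Proof of Theorem 1

Let $D=\{1,\dots,g\}$. For an arbitrary selection rule, use $(g,u)=(0,m)$. For the claim about $m=n$, use $(g,u)=(n,0)$. Since $C\le\Lambda\le n$, we may assume $n>4$.

*The two games.* Actions are $\pm1$ and $\boldsymbol\pi$ is uniform. Draw hidden independent uniform signs $z_i$ and write $y_i=z_ia^i$. Put $c_i=2$ for $i\in D$ and $c_i=1$ otherwise. Define

$$
Z=\Big\{\sum_{i\in D}y_i\ge\epsilon g-8\sqrt g,\quad\sum_{i\notin D}y_i\ge\epsilon u-8\sqrt n\Big\},
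$$

$$r_0=\frac12+\frac1{4n}\sum_ic_iy_i,\qquad r_1=r_0\,\mathbf 1_{Z^c}.$$

Both rewards lie in $[0,1]$.

*The rollout misses $Z$.* For a fixed joint action, the $y_i$ are independent uniform signs. Chernoff's bound gives

$$
\Pr(Z)\le\exp\Big(-g\,\kappa\big((\epsilon-8/\sqrt g)_+\big)-\frac{(\epsilon u-8\sqrt n)_+^2}{2n}\Big)\le e^{-\Lambda+O_\epsilon(\sqrt\Lambda)},
$$

where the first term is absent if $g=0$. The second inequality uses tangent lines to the convex functions $\kappa(x_+)$ and $x_+^2$.

For large $C$ we get $N\Pr(Z)\le0.02$. For fixed $z$ the $y_i$ are also uniform under $\boldsymbol\pi$, so $\boldsymbol\pi(Z)\le0.02$. Run the algorithm in both games with the same sampled actions and the same randomness. With probability at least $0.98$ it sees the same rewards and produces the same output.

*No output succeeds in both games.* Suppose an output succeeds for $r_0$. In that game a remaining agent has score $c_i/(4n)$, and $1/(4n)>n^{-2}$. So every directed pick comes from $D$ while $D$ has a remaining agent. The output therefore updates all of $D$ and $u$ other agents. This also holds trivially in the two cases with an arbitrary rule.

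Soundness requires $c_i(\epsilon-\mathbb Ey_i)/(4n)\le n^{-2}$ for each updated agent, so $\mathbb Ey_i\ge\epsilon-4/n$. The other agents have $\mathbb Ey_i=0$. The means of the two sums defining $Z$ thus exceed their thresholds by at least $4\sqrt g$ and $4\sqrt n$. Hoeffding's inequality gives $\hat{\boldsymbol\pi}^m(Z)\ge1-2e^{-8}$.

In the game $r_1$, this means $\mathcal J(\hat{\boldsymbol\pi}^m)\le0.01$, while $\mathcal J(\boldsymbol\pi)\ge0.48$. So some update is not sound.

Averaged over $z$, the two success probabilities sum to at most $1.02$. For some $z$, one of them is at most $0.51$. ∎

### A.4 Proof of Theorem 2

For each $0\le t\le j<m$ and each state $s$, condition on batches $0,\dots,j-1$ and on the first $t$ picks. Positions $t+1,\dots,j$ then form a segment. Let $\nu_\omega$ give those agents their updated distributions at $s$, and all other agents their base distributions. For large $C$, this segment is short enough for both lemmas.

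When $t=t(s)$ we have $\nu_\omega=\hat{\boldsymbol\pi}^j(\cdot|s)$, because no policy changed at $s$ before its activation. We take a union bound over all $t$, so we never condition on the value of $t(s)$.

An episode visits $s$ at most once. Given the number of visits in batch $j$, the transitions out of $s$ are i.i.d. and independent of $\omega$.

*Bad events.* There are at most $n^3$ triples $(t,j,s)$, with at most $2n^3$ local statistics each. We exclude three events.

1. For some triple with enough visits, an estimate has error above $\zeta$. By Lemma 2 and Markov's inequality, this has probability at most $10n^6M^{-c}/\zeta^2$.
2. For some triple and some $s'$, the transition $s\to s'$ has probability at most $M^{-1}e^{-(1+\delta)\Lambda(t,j)}$ under $\boldsymbol\pi$, but at least $\zeta$ under $\nu_\omega$. Apply Lemma 1 to the transition probability as a function of the joint action. This event has probability at most $2n^4M^{-1/q}/\zeta$.
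3. Some batch visits some state fewer than half the expected number of times, although that expectation is at least $n$. By Chernoff's bound, this has probability at most $n^2e^{-n/8}$.

For large $C_1$ and $n$, the total is at most $1/n$. Assume none occurs. Choose $C$ so that $N\ge8nM^He^{(1+\delta)\Lambda}$.

*Active states have enough data.* Let $d^{\boldsymbol\pi}(s)$ be the probability that a base episode visits $s$. We claim that every active $s\in\mathcal S_h$ satisfies

$$d^{\boldsymbol\pi}(s)\ge M^{1-h}e^{-(1+\delta)\Lambda(0,t(s))}.\tag{8}$$

The key fact is that Eq. (1) is superadditive:

$$\Lambda(0,t)+\Lambda(t,j)\le\Lambda(0,j)\le\Lambda.$$

If Eq. (8) holds at $s$, then each batch $j\ge t(s)$ has at least $4Me^{(1+\delta)\Lambda(t(s),j)}$ expected visits to $s$. Since events 3 and 1 do not occur, all estimates at $s$ have error at most $\zeta$.

We prove Eq. (8) by induction on the order of activation. It holds at $s_1$. Suppose $s$ activates $s'$ at step $j$. The true transition probability under $\hat{\boldsymbol\pi}^j$ is then at least $\zeta$. Since event 2 does not occur, the base transition probability exceeds $M^{-1}e^{-(1+\delta)\Lambda(t(s),j)}$. Multiplying by Eq. (8) for $s$ and using superadditivity proves Eq. (8) for $s'$.

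*Values are accurate.* After step 1, each transition from an active to an inactive state has probability at most $3\zeta$. After one further clipped update, it has probability at most $6\zeta$. Ratios are at most $2$ and values lie in $[0,1]$. So each layer of Eq. (4) adds at most $2n(n+1)\zeta+6n\zeta$ to the error at active states. The estimated return therefore has error $O(n^3\zeta)$, uniformly over remaining agents and all their clipped policies.

*Scores are accurate.* Let $d$ and $V$ be the visit probabilities and values of $\hat{\boldsymbol\pi}^j$. The score of agent $i$ equals

$$\sum_sd(s)\sum_b\Big|R_i(b|s)+\sum_{s'}P_i(b,s'|s)V(s')-\pi^i(b|s)V(s)\Big|.$$

Estimate $d$ by forward recursion on active states, capped at $1$, and by $0$ on inactive states. Each step adds $O(n^2\zeta)$ to the $\ell_1$ error, so every layer has error $O(n^3\zeta)$. The sum over $b$ is at most $1$, and its plug-in estimate at an active state has error $O(n^4\zeta)$. Each score thus has error $O(n^5\zeta)$.

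*Updates are sound.* For large $n$, all returns and scores have error at most $n^{-3}$. Greedy picks therefore follow the schedule. An accepted update has true gain above $n^{-2}/2-2n^{-3}>0$ and is within $2n^{-3}$ of optimal. After a rejection, the unchanged policy is within $n^{-2}/2+2n^{-3}\le n^{-2}$ of optimal. ∎

### A.5 Proof of Theorem 3

We use Alg. 1 with a different estimator. Write

$$w_\omega=\prod_{i\in B}(1+\xi_i)=\sum_{I\subseteq B}\xi_I,\qquad\xi_I=\prod_{i\in I}\xi_i,$$

where $\xi_i$ is agent $i$'s policy ratio minus $1$. Weight each sample by the terms with $|I|\le d$, where $d=\lceil15/\beta\rceil$, and project the sample mean onto $[0,1]$.

For fixed $\omega$, the $\xi_I$ are orthogonal in $L^2(\boldsymbol\pi)$ and have norm at most $1$. So the variance with at least $M$ samples is at most $n^d/M$.

For the bias, let $f=\sum_If_I$ be the orthogonal Hoeffding decomposition under $\boldsymbol\pi$. Then $|\boldsymbol\pi(f\xi_I)|=|\boldsymbol\pi(f_I\xi_I)|\le\|f_I\|_2$ and $\sum_I\|f_I\|_2^2\le1$. The set $B$ is uniform, has size at most $m$, and comes from a pool of at least $n/2$ agents. By Cauchy–Schwarz,

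$$
\mathbb E_\omega\Big(\sum_{I\subseteq B,\,|I|=k}\|f_I\|_2\Big)^2\le m^k\sum_{|I|=k}\Pr(I\subseteq B)\,\|f_I\|_2^2\le\Big(\frac{2m^2}n\Big)^k .
$$

Summing over $k>d$, the bias has $L^2(\omega)$ norm $O(n^{-\beta(d+1)})$. With $M\ge n^{d+30}$, the mean squared error is $O(n^{-30})$. Event 1 of Appx. A.4 then has probability $O(n^{-4})$, and the rest of that proof is unchanged.

Here $\Lambda\le1$ and $H$ is fixed, so the required $N$ is polynomial in $n$. Each weight has at most $n^d$ terms and depends only on the realized order. Since the estimates are nonnegative, step 4 is a backward recursion with one linear program per state. The total work is polynomial. ∎
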